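\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\wh}{\widehat}

\title{Consistency of Partial Deferral by Finitely Many Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning to Defer (L2D) trains a rejector to divide work between a model and an expert. Rayan and Tewari extended it to parts of a sequence and showed that their token-level and one-time surrogate losses are Bayes consistent. Their proofs reduce deferral to classification and then invoke excess-risk theorems for classification. We prove both results from the definitions with one short lemma. Finitely many constant scores detect every substantially wrong decision, and substituting one of them wherever it helps cannot gain more than the excess surrogate risk. The proof needs no auxiliary distribution, convex envelope, Jensen's inequality or measurable selection. It covers every calibrated margin loss, convex or not, gives a distribution-free bound, and requires no positive lower bound on the costs or on their differences.
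\end{abstract}

\section{Introduction}

A predictor that can call on an expert must learn when the call is worth its price \citep{madras,mozannar}. When the output is a long sequence, help may be needed on only a part of it. \citet{rt}, abbreviated RT below, therefore study two kinds of \emph{partial} deferral. A \emph{token-level} rejector decides at each position who supplies the next token. A \emph{one-time} rejector picks a position from which the expert finishes the sequence.

Both rejectors are trained with surrogate losses. The main theorem of RT, their Theorem~3.2, states that the token-level surrogate is Bayes consistent for every classification-calibrated margin loss. Their Theorem~4.1 is the one-time counterpart. The difficulty is that calibration is a strict inequality at each single conditional distribution, with no rate attached, whereas consistency concerns averages over many such distributions. RT cross this gap by citing \citet{bjm} and \citet{mao23}.

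We cross it directly. The usual argument compares a rejector with the pointwise optimum of the surrogate, and so has to study how that optimum varies and whether a measurable rejector can approach it. We compare the rejector only with finitely many constants, for which neither question arises.

This note offers the following.
\begin{itemize}
\item A three-step proof (Appendix~\ref{app:main}) that calibration bounds the excess deferral risk. Its only tools are conditional expectation and a finite cover of the simplex.
\item Both consistency theorems of RT as instances of that bound, under weaker assumptions on the costs. No result on surrogate losses is assumed.
\item For completeness, the quantitative inequalities of RT, with constants at least as good. The consistency proofs do not use them.
\end{itemize}

\section{Background}

\subsection{Learning to Defer}\label{sec:l2d}

Both kinds of deferral have the following form. There is a finite set $\calA$ of actions, a Euclidean space $T$ of scores, a Borel decision map $d:T\to\calA$, and a Borel surrogate $\ell:T\to[0,\infty)^{\calA}$. A \emph{deferral problem} is a random triple $(Z,B,W)$. The rejector observes $Z$, which lies in an arbitrary measurable space, and action $i$ costs $B-W_i$. The baseline $B$ is integrable, and the vector of savings $W\in[0,\infty)^{\calA}$ satisfies
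\[
M:=\E\|W\|_1<\infty .
\]
A measurable score function $f$ has deferral risk and surrogate risk
\begin{equation}\label{eq:risks}
\calR(f)=\E\big[B-W_{d(f(Z))}\big],\qquad \calR_\ell(f)=\E\ip{W}{\ell(f(Z))}.
\end{equation}
The excess risks $\calE(f)$ and $\calE_\ell(f)$ are obtained by subtracting the infima over all measurable score functions. Both infima are finite, although $\calE_\ell(f)$ may be infinite.

Fix a version $w(Z)\in[0,\infty)^{\calA}$ of $\E[W\mid Z]$. We write $w$ and $f$ for $w(Z)$ and $f(Z)$ when no confusion can result. By the tower property, $\E\|w\|_1=M$, and $w$ may replace $W$ in \eqref{eq:risks}. The \emph{regret} of a score $t$ at a vector $v$ is
\[
\rho(v,t)=\max_i v_i-v_{d(t)} .
\]
Every score function has deferral risk at least $\E[B-\max_i w_i]$, so
\begin{equation}\label{eq:regret}
\calE(f)\le\E\,\rho(w,f).
\end{equation}

\subsection{Consistent Losses}

\begin{definition}[Consistency]\label{def:cons}
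The surrogate is \emph{Bayes consistent} if $\calE_\ell(f_n)\to0$ implies $\calE(f_n)\to0$ for every sequence of measurable score functions $f_n$.
\end{definition}

RT establish this in a stronger form: $\calE(f)\le\Gamma(\calE_\ell(f))$, where $\Gamma$ is nondecreasing, continuous at $0$, has $\Gamma(0)=0$, and does not depend on the distribution. We obtain this form too.

Let $\Sigma$ be the probability simplex in $\R^{\calA}$, and put $\inf\emptyset=\infty$.

\begin{definition}[Calibration]\label{def:cal}
The pair $(\ell,d)$ is \emph{calibrated} if, for every $u\in\Sigma$,
\[
\inf_{t\in T}\ip{u}{\ell(t)}<\inf_{t:\,\rho(u,t)>0}\ip{u}{\ell(t)} .
\]
\end{definition}

For margin losses we use the definition of \citet{bjm}, on which RT rely. A Borel function $\phi:\R\to[0,\infty)$ is \emph{classification calibrated} if, for every $\eta\in[0,1]$ other than $\frac12$,
\begin{equation}\label{eq:cc}
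\inf_{t\in\R}\big[\eta\phi(t)+(1-\eta)\phi(-t)\big]
<\inf_{t:\,t(2\eta-1)\le0}\big[\eta\phi(t)+(1-\eta)\phi(-t)\big].
\end{equation}

\section{Token-level partial deferral}\label{sec:token}

Fix a predictor $h$ and an expert, and let $(x,y)$ be a random input and target sequence. At position $j\in\{1,\dots,L\}$, the rejector $r_j$ sees $x$ and the context $\wh y_{<j}$. A negative score keeps the predictor's token at loss $l_j=l(y,\wh y^h_j)$. Any other score defers at cost $c_j=c_j(x,\wh y_{<j},y)$. Writing $r_j$ for $r_j(x,\wh y_{<j})$, the loss is
\[
\calL^{\mathrm{Token}}=\frac1L\sum_{j=1}^L\big(l_j\mathbf 1_{r_j<0}+c_j\mathbf 1_{r_j\ge0}\big).
\]
As in RT's analysis, the contexts are generated by teacher forcing. They may depend on $(x,y)$, but they do not depend on $r=(r_1,\dots,r_L)$.

\subsection{Surrogate Loss}

The surrogate of RT is
\[
\calL^{\phi}=\frac1L\sum_{j=1}^L\big(l_j\,\phi(r_j)+c_j\,\phi(-r_j)\big).
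\]
Let $\calE_{\mathrm{Token}}(r)$ and $\calE_\phi(r)$ be the excess risks of these two losses over all measurable rejectors. We relate them through a lemma that serves Section~\ref{sec:onetime} as well.

\begin{lemma}\label{lem:main}
Let $(\ell,d)$ be calibrated. For every $\varepsilon>0$ there is $K_\varepsilon\in(0,\infty)$, depending only on $\ell$, $d$ and $\varepsilon$, such that in every deferral problem every measurable $f$ satisfies
\[
\calE(f)\le\varepsilon M+K_\varepsilon\,\calE_\ell(f).
\]
\end{lemma}

The proof is in Appendix~\ref{app:main}. Calibration at $u$ provides one score that beats all wrong scores by a margin. Because $\ell$ is nonnegative, the same score still beats them near $u$. Finitely many scores therefore serve the whole simplex, and each can improve $f$ by at most $\calE_\ell(f)$.

The lemma gives both forms of consistency. For any finite $\bar M\ge M$ it says that $\calE(f)\le\Gamma_{\bar M}(\calE_\ell(f))$, where
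\begin{equation}\label{eq:gamma}
\Gamma_{\bar M}(z)=\inf_{\varepsilon>0}\big(\varepsilon\bar M+K_\varepsilon z\big),\qquad z\ge0 .
\end{equation}
This function is nonnegative, nondecreasing and zero at $0$. It is continuous at $0$ because $\limsup_{z\downarrow0}\Gamma_{\bar M}(z)\le\varepsilon\bar M$ for every $\varepsilon>0$.

\begin{theorem}[Consistency]\label{th:token}
Let $\phi$ be classification calibrated, and let all $l_j$ and $c_j$ be nonnegative and integrable. Then $\calL^\phi$ is Bayes consistent for $\calL^{\mathrm{Token}}$. Moreover, if $\frac1L\sum_j\E[l_j+c_j]\le\bar M<\infty$, then
\[
\calE_{\mathrm{Token}}(r)\le\Gamma_{\bar M}\big(\calE_\phi(r)\big)
\]
for every measurable $r$, where $\Gamma_{\bar M}$ depends only on $\phi$ and $\bar M$.
\end{theorem}

Appendix~\ref{app:token} derives this by matching notation. RT assume $0<\bar c\le c_j\le\bar C$ and $0\le l_j\le\bar l$, so their Theorem~3.2 follows with $\bar M=\bar l+\bar C$. Theorem~\ref{th:token} also admits costs that vanish or are unbounded, such as the indicator and squared-error costs in their experiments.

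Under teacher forcing, $r_j(x,\wh y_{<j})$ need not be a function of $x$ alone. For this reason we condition on everything the rejector sees, whereas RT condition on $x$.

\subsection{Explicit Bounds}

The two statements here supply rates and are not needed for Theorem~\ref{th:token}. When $\phi$ is convex, the two constants $\pm s$ suffice, and even the finite cover can be dropped.

\begin{proposition}\label{prop:convex}
In Theorem~\ref{th:token}, let $\phi$ be convex, and put $M=\frac1L\sum_j\E[l_j+c_j]$,
\[
\alpha(s)=\frac{\phi(-s)-\phi(s)}2,\qquad \beta(s)=\frac{\phi(s)+\phi(-s)}2-\phi(0).
\]
Whenever $\alpha(s)>0$,
\[
\calE_{\mathrm{Token}}(r)\le\frac{\beta(s)M+\calE_\phi(r)}{\alpha(s)} .
\]
For every $\varepsilon\in(0,1]$, some $s$ satisfies $0\le\beta(s)<\varepsilon\alpha(s)$.
\end{proposition}

See Appendix~\ref{app:convex} for the proof. The logistic loss has $\alpha(s)=s/2$ and $\beta(s)=\log\cosh(s/2)\le s^2/8$, so optimizing over $s$ gives $\calE_{\mathrm{Token}}\le\sqrt{2M\calE_\phi}$.

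RT also show how to transfer a rate that is already known for classification. The next statement contains that result. Its proof, in Appendix~\ref{app:transfer}, is the standard application of Jensen's inequality.

\begin{proposition}\label{prop:transfer}
Let $\Gamma:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that
\[
\rho(u,t)\le\Gamma\Big(\ip{u}{\ell(t)}-\inf_{s\in T}\ip{u}{\ell(s)}\Big)\qquad\text{for all }u\in\Sigma,\ t\in T .
\]
If $M>0$ and $\calE_\ell(f)<\infty$, then $\calE(f)\le M\,\Gamma\big(\calE_\ell(f)/M\big)$.
\end{proposition}

The hypothesis is that of RT's Lemma~3.1, restricted to distributions with a single input. Their cost bounds give $\bar c\le M\le\bar l+\bar C$. Hence $M\Gamma(z/M)$ is at most their bound $(\bar l+\bar C)\Gamma(z/\bar c)$.

\section{One-time partial deferral}\label{sec:onetime}

Let $\calJ\subseteq\{1,\dots,L+1\}$ be a nonempty set of permitted deferral points. Handing over at $j$ has total cost
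\[
\kappa_j=l(y,\wh y_{<j})+\tilde c_j(x,\wh y_{<j},y),
\]
the loss of the predictor's prefix plus the cost of the expert's completion. The rejector computes scores $g(x)\in\R^{\calJ}$ and selects a largest coordinate $r(x)$, with ties broken by a fixed Borel rule. Its loss is $\calL^{\mathrm{OneTime}}=\kappa_{r(x)}$.

\subsection{Surrogate Loss}

With $c_{\max}=\max_{j\in\calJ}\kappa_j$, the surrogate of RT is
\[
\calL^\psi=\sum_{j\in\calJ}(c_{\max}-\kappa_j)\,\psi(g(x),j).
\]
Write $p_j(t)=e^{t_j}/\sum_k e^{t_k}$. The two choices of $\psi$ are the cross entropy $\psi_{\mathrm{ce}}(t,j)=-\log p_j(t)$ and the mean absolute error $\psi_{\mathrm{mae}}(t,j)=1-p_j(t)$. Denote the excess risks by $\calE_{\mathrm{OneTime}}(g)$ and $\calE_\psi(g)$.

\begin{theorem}[Consistency]\label{th:onetime}
Let $\psi$ be $\psi_{\mathrm{ce}}$ or $\psi_{\mathrm{mae}}$, and let all $\kappa_j$ be integrable. Then $\calL^\psi$ is Bayes consistent for $\calL^{\mathrm{OneTime}}$. Moreover, if $\sum_j\E[c_{\max}-\kappa_j]\le\bar M<\infty$, then
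\[
\calE_{\mathrm{OneTime}}(g)\le\Gamma_{\bar M}\big(\calE_\psi(g)\big)
\]
for every measurable $g$, where $\Gamma_{\bar M}$ is given by \eqref{eq:gamma} and does not depend on the distribution.
\end{theorem}

Appendix~\ref{app:onetime} checks calibration, which is all that Lemma~\ref{lem:main} requires. RT work with costs in $[0,\bar l+\bar C]$, so their Theorem~4.1 follows with $\bar M=(|\calJ|-1)(\bar l+\bar C)$. They also assume that two of the costs differ by more than some $\Delta>0$, which we do not need. When that assumption holds we have $M\ge\Delta$, and Proposition~\ref{prop:transfer} recovers their quantitative bound $\bar M\,\Gamma(z/\Delta)$.

\section{Related Works}

\textit{Cost-sensitive reductions} give the shortest earlier derivations that we know. RT follow \citet{mao24} and build an auxiliary classification problem at each input. One can instead reweight the whole distribution once, an idea due to \citet{zla} and used for surrogate risks by \citet{kst}. Theorem~\ref{th:token}, including its weaker cost assumptions, then follows quickly from the main theorem of \citet{bjm}. \citet{scott} proves surrogate regret bounds for example-dependent costs, and \citet{montreuil} give a square-root bound for a cross-entropy deferral surrogate close to $\calL^\psi$. What we claim is therefore the proof. A reduction leaves the passage from calibration to consistency inside the cited theorem, and Appendix~\ref{app:main} replaces the reduction and that theorem together.

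\textit{Classification calibration} is the closest earlier work. The route through \citet{bjm} identifies the optimal surrogate risk with the mean of the optimal conditional risk, and establishes continuity of the two sides of \eqref{eq:cc}. It then forms the convex envelope of their difference, shows that the envelope is positive away from zero, applies Jensen's inequality, and inverts the resulting function. None of these steps occurs in our proofs of Theorems~\ref{th:token} and~\ref{th:onetime}. We take the use of compactness of the simplex from the multiclass theory of \citet{zhang} and \citet{tb}; see also \citet{ra} and \citet{yk}. That theory combines compactness with a continuity lemma for the optimal conditional risk, which we do not need.

\textit{General comparison theorems} were developed by \citet{steinwart}, using measurable near-minimizers of the conditional risk; see \citet{ps} for an account. For one fixed distribution there are also short pointwise arguments, such as that of \citet[Appendix~A]{fnw}. They still use the pointwise formula for the optimal risk, and they establish Definition~\ref{def:cons} without a distribution-free $\Gamma$.

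\textit{Classical devices} supply the individual steps. Modifying a function on a measurable set underlies the interchange of infimum and integral \citep[Theorem~14.60]{rw}; we use the device only with constants and do not need the theorem. The comparison $v\ge\theta u$ in Appendix~\ref{app:main} is an elementary form of the lower semicontinuity of concave functions on polytopes \citep{gkr}. Proposition~\ref{prop:convex} is a weighted, supporting-line form of the bound of \citet{bjm} for convex losses. Appendix~\ref{app:onetime} repeats the textbook comparison of relative entropy with Hellinger distance \citep[Section~2.4]{tsybakov}. Sharp classification bounds for the two losses treated there are due to \citet{mao23}.

\section{Discussion}

Both consistency theorems follow from one fact: a rejector that gains little from any of finitely many constant substitutions has small deferral regret. The finite cover does not give a numerical value for $K_\varepsilon$, so rates require more information about the loss, as in Propositions~\ref{prop:convex} and~\ref{prop:transfer}. Like RT's theorem, Theorem~\ref{th:token} concerns the teacher-forced risk. If the rejector generates its own contexts, a substitution at one position changes the costs at later positions, and the argument does not apply as it stands.

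\appendix

\section{Proofs for Section~\ref{sec:token}}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

\begin{proof}
Write $a_+=\max(a,0)$.

\emph{Step 1: one score works locally.}
Fix $u\in\Sigma$. The inequality in Definition~\ref{def:cal} is strict, so there are $s\in T$, $\theta\in(0,1)$ and $\delta>0$ with
\[
\theta\ip{u}{\ell(t)}\ge\ip{u}{\ell(s)}+2\delta\qquad\text{whenever }\rho(u,t)>0 .
\]
Every $v\in\Sigma$ close enough to $u$ satisfies
\[
\|v-u\|_1\le\varepsilon,\qquad v\ge\theta u\ \text{ coordinatewise},\qquad \ip{v}{\ell(s)}\le\ip{u}{\ell(s)}+\delta .
\]
(The middle condition is automatic in coordinates where $u_i=0$.) Take such a $v$ and any $t\in T$. If $\rho(u,t)=0$, then $d(t)$ is a largest coordinate of $u$, so $\rho(v,t)\le\|v-u\|_1\le\varepsilon$. If $\rho(u,t)>0$, then $\ell\ge0$ gives
\[
\ip{v}{\ell(t)}\ge\theta\ip{u}{\ell(t)}\ge\ip{v}{\ell(s)}+\delta .
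\]
Since $\rho(v,t)\le1$, in both cases $\rho(v,t)\le\varepsilon+\delta^{-1}\ip{v}{\ell(t)-\ell(s)}_+$.

\emph{Step 2: finitely many scores work everywhere.}
Cover the compact set $\Sigma$ by finitely many of these neighborhoods, with scores $s_1,\dots,s_N$ and margins $\delta_1,\dots,\delta_N$. Then
\begin{equation}\label{eq:finite}
\rho(v,t)\le\varepsilon\|v\|_1+\sum_{m=1}^N\delta_m^{-1}\ip{v}{\ell(t)-\ell(s_m)}_+
\end{equation}
for all $t\in T$ and $v\in\Sigma$. By homogeneity, \eqref{eq:finite} holds for all $v\in[0,\infty)^{\calA}$.

\emph{Step 3: substitute each score where it helps.}
We may assume $\calR_\ell(f)<\infty$. Let $f_m$ equal $s_m$ on the measurable set where $\ip{w}{\ell(f)-\ell(s_m)}>0$, and equal $f$ elsewhere. Then
\[
\E\ip{w}{\ell(f)-\ell(s_m)}_+=\calR_\ell(f)-\calR_\ell(f_m)\le\calE_\ell(f).
\]
Put $v=w$ and $t=f$ in \eqref{eq:finite}, take expectations, and use \eqref{eq:regret}. This proves the lemma with $K_\varepsilon=\sum_m\delta_m^{-1}$.
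\end{proof}

\subsection{Proof of Theorem~\ref{th:token}}\label{app:token}

\begin{proof}
Draw $J$ uniformly from $\{1,\dots,L\}$, independently of everything else. Order the two actions as (defer, keep), let $d$ defer exactly on scores $t\ge0$, and set
\[
Z=(J,x,\wh y_{<J}),\qquad B=l_J+c_J,\qquad W=(l_J,c_J),\qquad \ell(t)=\big(\phi(t),\phi(-t)\big).
\]
Rejectors correspond bijectively to score functions through $f(j,\cdot)=r_j$. The risks \eqref{eq:risks} are then $\E\calL^{\mathrm{Token}}$ and $\E\calL^\phi$. For $u=(\eta,1-\eta)$, the condition $\rho(u,t)>0$ implies $\eta\ne\frac12$ and $t(2\eta-1)\le0$. Hence $(\ell,d)$ is calibrated by \eqref{eq:cc}. Apply Lemma~\ref{lem:main} and \eqref{eq:gamma}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:convex}}\label{app:convex}

\begin{proof}
Convexity gives $\beta\ge0$. For $a,b\ge0$, let
\[
C(t)=a\phi(t)+b\phi(-t)=C(0)+(a+b)\beta(t)-(a-b)\alpha(t).
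\]
If $a\ne b$, then \eqref{eq:cc} provides $t'$ with $t'(a-b)>0$ and $C(t')<C(0)$. Taking $a=\frac{1+\varepsilon}2$, $b=\frac{1-\varepsilon}2$ and $s=t'$ proves the last claim. For any $a\ne b$ and any $t$ with $t(a-b)\le0$, the point $0$ lies between $t$ and $t'$, so convexity forces $C(t)\ge C(0)$.

Now use the notation of Appendix~\ref{app:token} with $(a,b)=w$, and assume $\calR_\ell(f)<\infty$. Where $\rho(w,f)>0$, we have $\rho(w,f)=|a-b|$ and $C(f)\ge C(0)$. Replacing $f$ on this set by $s\cdot\operatorname{sign}(a-b)$ lowers $C$ there by at least $\alpha(s)|a-b|-\beta(s)(a+b)$. Therefore
\[
\calE_\ell(f)\ge\alpha(s)\,\E\rho(w,f)-\beta(s)M,
\]
and \eqref{eq:regret} gives the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

\begin{proof}
Choose $s_1,s_2,\dots$ so that the vectors $\ell(s_m)$ are dense in $\ell(T)\subseteq\R^{\calA}$. Replace $f$ at each point by the first of $f,s_1,\dots,s_N$ that minimizes $\ip{w}{\ell(\cdot)}$ over this list. As in Step~3 above,
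\[
\E\max_{m\le N}\ip{w}{\ell(f)-\ell(s_m)}_+\le\calE_\ell(f).
\]
As $N\to\infty$, the integrand increases to $D=\ip{w}{\ell(f)}-\inf_s\ip{w}{\ell(s)}$, so $\E D\le\calE_\ell(f)$. Let $Q$ be the probability measure with density $\|w\|_1/M$. Both $\rho(w,f)$ and $D$ vanish where $w=0$. By \eqref{eq:regret}, the hypothesis at $u=w/\|w\|_1$, and Jensen's inequality,
\[
\calE(f)\le M\,\E_Q\Gamma\big(D/\|w\|_1\big)\le M\,\Gamma(\E D/M)\le M\,\Gamma\big(\calE_\ell(f)/M\big).\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:onetime}}

\subsection{Proof of Theorem~\ref{th:onetime}}\label{app:onetime}

\begin{proof}
Take $\calA=\calJ$, $Z=x$, $B=c_{\max}$, $W_j=c_{\max}-\kappa_j$ and $\ell_j(t)=\psi(t,j)$, and let $d$ be the rule that selects a largest coordinate. The risks \eqref{eq:risks} are then $\E\calL^{\mathrm{OneTime}}$ and $\E\calL^\psi$. By Lemma~\ref{lem:main} and \eqref{eq:gamma}, it remains to check calibration.

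Fix $u\in\Sigma$ with largest coordinate $u_i$. As $t$ varies, $p=p(t)$ ranges over all strictly positive vectors in $\Sigma$. If $\rho(u,t)>0$ and $j=d(t)$, then $u_j<u_i$, $p_j\ge p_i$ and $p_j\ge1/|\calJ|$.

For $\psi_{\mathrm{mae}}$, letting $p_i\to1$ shows that $\inf_t\ip{u}{\ell(t)}\le1-u_i$. Every $t$ with $\rho(u,t)>0$ satisfies
\[
\ip{u}{\ell(t)}-(1-u_i)=\sum_k p_k(u_i-u_k)\ge\frac{u_i-u_j}{|\calJ|}.
\]

For $\psi_{\mathrm{ce}}$, letting $p\to u$ shows that $\inf_t\ip{u}{\ell(t)}\le H:=-\sum_{k:\,u_k>0}u_k\log u_k$. Since $\log z\ge2(1-z^{-1/2})$ for $z>0$, every $t$ with $\rho(u,t)>0$ satisfies
\begin{align*}
\ip{u}{\ell(t)}-H=\sum_{k:\,u_k>0}u_k\log\frac{u_k}{p_k}
&\ge2-2\sum_k\sqrt{u_kp_k}=\sum_k\big(\sqrt{u_k}-\sqrt{p_k}\big)^2\\
&\ge\tfrac12\big(\sqrt{u_i}-\sqrt{p_i}+\sqrt{p_j}-\sqrt{u_j}\big)^2
\ge\tfrac12\big(\sqrt{u_i}-\sqrt{u_j}\big)^2 .
\end{align*}

In both cases the lower bound is positive and depends on $t$ only through $j$, which takes finitely many values. Hence $(\ell,d)$ is calibrated.
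\end{proof}

\end{document}
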